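# Orbital Stabilization Without Solving a Riccati Equation: A Closed-Form Gain, and One Feedback Law for a Family of Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orbital stabilization by transverse linearization usually ends with a periodic Riccati equation, which must be solved anew for each motion. We give a static gain that is instead an explicit rational function of finitely many derivatives of the model and of the nominal input at the current phase. It has a prescribed decay rate and no singularities along any motion, periodic or not, whose transverse linearization satisfies the Silverman–Meadows rank condition of a chosen order. For analytic periodic motions of analytic systems, the formula of sufficiently high order succeeds whenever the transverse linearization is stabilizable. We then consider all motions whose states and input derivatives stay in a given compact set, and allow the rank condition to fail. Provided that motions on which it always fails lose only one direction, a single gain of finitely many derivatives stabilizes all the transverse linearizations if, and only if, each can be stabilized separately. An example shows that this proviso cannot be dropped. For the cart-pendulum system, such a gain exists for every compact set of non-stationary data and every decay rate.

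**Keywords:** Underactuated mechanical systems, orbital stabilization, transverse linearization, linear time-varying systems.

## I. Introduction

This paper concerns the orbital stabilization of motions of Euler–Lagrange systems

$$M(q)\ddot q+C(q,\dot q)\dot q+F(q)\dot q+G(q)=Bu. \tag{1}$$

There are $n_q$ generalized coordinates $q$, some of which may be angles, and $n_u$ inputs $u$. The inertia matrix $M$ is symmetric and positive definite, $B$ is constant and of full column rank, and all coefficients are $C^\infty$.

The standard design has three steps: choose transverse coordinates, linearize their dynamics, and stabilize the resulting linear time-varying system [2]. Sætre, Shiriaev, Pchelkin and Chemori [1] made the first two steps generic. Their excessive coordinates, and the corresponding linearization, are given by formulas valid for every motion.

The third step is of a different nature. In [1] it requires a solution of a projected periodic Riccati equation, which is approximated numerically. Related designs also need a periodic Riccati equation [3], [4] or a linearized Poincaré map [5]. The whole motion must therefore be known in advance, and the computation must be repeated when the motion changes. For non-periodic motions, [1] also has to assume that the linearization is regular in Lyapunov's sense.

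We ask whether the third step can be made generic too. Is there one gain, computed from what the nominal motion is doing at the current phase, that stabilizes all motions?

Time-varying versions of Ackermann's formula [6] are of this kind, but they need constant controllability indices. This fails on every back-and-forth oscillation of a frictionless system with one actuator (see Remark 1). More general time-varying systems have been brought to canonical form by adding dynamics to the controller [7]–[9]. Gramian formulas [10] give static gains, but integrate over the future of the motion. Control contraction metrics [11] give one controller for all trajectories, provided that a suitable metric exists and can be found. Exact linearization of the transverse dynamics is available for special classes of systems [12].

The main contributions are the following.

- A closed-form static gain that requires only the rank condition of Silverman and Meadows [13], of any fixed order, for any degree of underactuation (Theorem 1). For analytic systems and periodic motions, stabilizability is enough.
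- An explicit solution of the projected Riccati equation of [1], under the rank condition and with a phase-dependent state weight (Corollary 1).
- A necessary and sufficient condition for one gain to serve a compact family of motions, assuming that its permanently rank-deficient motions lose only one direction (Theorem 2).
- Proofs that this assumption cannot be omitted, and that a general formula of the same kind cannot assign prescribed distinct positive Floquet multipliers (Sec. V).

Several ingredients are borrowed. Solving underdetermined linear equations by differentiation alone goes back to Gromov [14, Sec. 2.3.8]; see also [15, Sec. 1.3]. Our gain is a redundant, time-varying counterpart of eigenstructure assignment [16], and it uses the familiar substitution $Y=KW$ from linear matrix inequalities. The proof of Theorem 2 uses a duality argument in the manner of Sullivan [17] and the superposition principle of Ambrosio and Trevisan [18]. To the best of our knowledge, the two theorems are new.

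Section II fixes the setting, Sec. III derives the gain, and Sec. IV treats families of motions. Section V gives the two limitations, and Sec. VI applies the results to the cart-pendulum system. The longer proofs are in the Appendix.

## II. Transverse Coordinates and Local Feedback Laws

With $x=(q,\dot q)$ and $n=2n_q$, write (1) as

$$\dot x=f(x)+g(x)u. \tag{2}$$

Unless (1) is mentioned, the results hold for any smooth system (2).

A *motion* is a smooth solution $(x_s(s),u_s(s))$ of (2), defined for all $s\in\mathbb R$, with $x_s'(s)\neq0$. Thus the phase $s$ is the nominal time, and a prime denotes $d/ds$. Put

$$p:=\frac{x_s'^{\mathsf T}}{\|x_s'\|^2},\qquad \Omega:=I-x_s'p,\qquad \mathcal T:=\ker p.$$

Following [1], we use the excessive transverse coordinates and the control law

$$x_\perp:=x-x_s(s),\qquad p(s)x_\perp=0,\qquad u=u_s(s)+v,\quad v=K(s)x_\perp. \tag{3}$$

The second equation determines $s$. Near a simple closed orbit it defines the orthogonal projection operator $s=P(x)$, and (3) is a static state feedback. For other motions, $s$ is the root that is followed continuously from its initial value.

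Differentiating $p(s)x_\perp=0$ gives $\dot s=p\,(f+gu)/(1-p'x_\perp)$. Hence

$$\dot s=1+O(\|x_\perp\|+\|v\|),\qquad \frac{dx_\perp}{ds}=A_\perp x_\perp+B_\perp v+O(\|x_\perp\|^2+\|v\|^2), \tag{4}$$

where

$$A:=\partial_x(f+gu_s)\big|_{x=x_s},\qquad A_\perp:=\Omega A-x_s'p',\qquad B_\perp:=\Omega g(x_s).$$

The transverse linearization is therefore

$$w'=A_\perp w+B_\perp v,\qquad w\in\mathcal T(s). \tag{5}$$

The constraint is preserved, since $p'+pA_\perp=0$ and $pB_\perp=0$.

We next make precise what it means to use only the current phase. The *jet* of a motion at $s$ is the sequence $j(s)=(x_s,u_s,u_s',u_s'',\dots)$. Let $\mathcal J$ be the set of all sequences $(x,u_0,u_1,\dots)$ with $f(x)+g(x)u_0\ne0$, with the product topology. A *local function* is a smooth function of finitely many entries of a jet. Its derivative along solutions,

$$\varphi'=\partial_x\varphi\,(f+gu_0)+\sum_k\partial_{u_k}\varphi\;u_{k+1},$$

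is again local. By Borel's lemma, every element of $\mathcal J$ is the jet of a solution on a short interval. Identities proved along solutions are therefore identities between local functions.

For a compact set $\mathcal K\subset\mathcal J$, let $\mathcal M(\mathcal K)$ be the family of all motions whose jets stay in $\mathcal K$. A typical $\mathcal K$ is given by bounds on the state and on each derivative of the input, together with a positive lower bound on $\|x_s'\|$.

We say that a gain *stabilizes $\mathcal M(\mathcal K)$ uniformly with rate $\lambda>0$* if there are $\delta,c>0$ with the following property. For every motion in the family, each solution of (2), (3) with $\|x_\perp(0)\|\le\delta$ exists for all $t\ge0$ and satisfies $\|x_\perp(t)\|\le ce^{-\lambda t}\|x_\perp(0)\|$.

**Lemma 1.** Let $K$ and $R=R^{\mathsf T}$ be local functions defined near a compact set $\mathcal K$, with $R$ positive definite on $\mathcal T$. Suppose that $V=w^{\mathsf T}Rw$ satisfies $V'\le-2\lambda_1V$ along (5) with $v=Kw$, at every jet in $\mathcal K$. Then $K$ stabilizes $\mathcal M(\mathcal K)$ uniformly with every rate $\lambda\in(0,\lambda_1)$. □

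Indeed, the remainders in (4), and the bounds comparing $V$ with $\|w\|^2$, are uniform on $\mathcal K$. Thus $V=x_\perp^{\mathsf T}Rx_\perp$ satisfies $\dot V\le-2\lambda_1V+c_1V^{3/2}$ for small $V$, with $c_1$ independent of the motion. No periodicity or Lyapunov regularity is involved.

Finally, define the local functions

$$B_0:=B_\perp,\qquad B_{k+1}:=A_\perp B_k-B_k',\qquad H_r:=\sum_{k=0}^rB_kB_k^{\mathsf T}, \tag{6}$$

and their unprojected counterparts $L_0:=g(x_s)$, $L_{k+1}:=AL_k-L_k'$.

**Lemma 2.** For every $r$, $\operatorname{im}H_r=\Omega\operatorname{im}[L_0,\dots,L_r]\subseteq\mathcal T$. In particular,

$$\operatorname{rank}H_r=\operatorname{rank}[x_s',L_0,\dots,L_r]-1.\qquad□$$

The proof is given in Appendix A.

The *rank condition of order $r$* is $\operatorname{rank}H_r=n-1$. It defines an open set $\mathcal J_r\subset\mathcal J$. The *defect* of a jet is $n-1-\max_r\operatorname{rank}H_r$.

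**Remark 1.** For one input, Ackermann's formula needs the rank condition of the least possible order, $r=n-2$. Consider (1) with $n_u=1$ and $F=0$, and a motion that retraces its path: $q_s(-s)=q_s(s)$. With $J=\operatorname{diag}(I,-I)$, reversibility gives $A(-s)=-JA(s)J$, and by induction $L_k(-s)=(-1)^{k+1}JL_k(s)$. At $s=0$, the $n_q+1$ vectors $x_s',L_0,L_2,\dots,L_{n-2}$ therefore all have zero configuration component. They are dependent, so the condition of order $n-2$ fails at the turning point. □

## III. Deriving the Gain

For a time-invariant system, one may choose closed-loop eigenvectors $X$ with corresponding inputs $U$ and set $K=UX^{-1}$. For a time-varying system, exact exponential solutions can still be produced by differentiation, but a minimal set of them need not stay independent. We therefore produce an excessive set and fit $K$ by least squares.

Fix $r\ge1$ and a finite set $\Lambda\subset\mathbb C$ that has at least $r+1$ elements and is closed under conjugation. Let its real parts lie in $[\lambda_-,\lambda_+]$, with $\lambda_->0$. Write $\dagger$ for the Moore–Penrose inverse and $\Pi:=H_rH_r^\dagger$. For each $\lambda\in\Lambda$, set $Z_{r+1}:=0$ and

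$$\begin{aligned}
Z_k&:=B_k^{\mathsf T}H_r^\dagger\,(\Pi'-A_\perp\Pi-\lambda\Pi)+Z_{k+1}'-\lambda Z_{k+1},\qquad k=r,\dots,0,\\
X_\lambda&:=\Pi+\sum_{k=1}^rB_{k-1}Z_k,\qquad U_\lambda:=Z_0 .
\end{aligned} \tag{7}$$

With $*$ denoting the conjugate transpose, define the real matrices

$$W:=\sum_{\lambda\in\Lambda}X_\lambda X_\lambda^*,\qquad Y:=\sum_{\lambda\in\Lambda}U_\lambda X_\lambda^*,\qquad S:=\sum_{\lambda\in\Lambda}(\operatorname{Re}\lambda)X_\lambda X_\lambda^*,$$

and

$$\boxed{\,K:=YW^\dagger,\qquad R:=W^\dagger .\,} \tag{8}$$

The essential fact is that $W$ never loses rank, however quickly the coefficients vary.

**Proposition 1.** Let $(A_\perp,B_\perp)$ be any smooth pair of matrix functions on an interval. Suppose that $\mathcal C:=\operatorname{im}H_r$ has constant dimension and contains $\operatorname{im}B_{r+1}$. Then $\operatorname{im}W=\mathcal C$ everywhere, so that $K$ and $R$ are smooth. A solution of $w'=(A_\perp+B_\perp K)w$ that starts in $\mathcal C$ remains there, and $V=w^{\mathsf T}Rw$ satisfies

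$$V'=-2w^{\mathsf T}RSRw,\qquad -2\lambda_+V\le V'\le-2\lambda_-V. \tag{9}$$

Moreover, along any solution of $w'=A_\perp w+B_\perp v$, the component $e=(I-\Pi)w$ obeys the input-independent equation

$$e'=\big((I-\Pi)A_\perp-\Pi'\big)e.\qquad□ \tag{10}$$

The proof is given in Appendix B. This leads to the first main result.

**Theorem 1.** Let $K$ be given by (6)–(8).

(a) On $\mathcal J_r$, the gain $K$ is a local function. It is rational, without poles, in $u_s,\dots,u_s^{(2r)}$ and the partial derivatives of $f$ and $g$ at $x_s$. Along every motion with jets in $\mathcal J_r$, the matrix $R$ is positive definite on $\mathcal T$, and (9) holds for all solutions of (5) with $v=Kw$.

(b) For every compact $\mathcal K\subset\mathcal J_r$, this same gain stabilizes $\mathcal M(\mathcal K)$ uniformly with every rate in $(0,\lambda_-)$.

(c) Let the system and a periodic motion be analytic. For all sufficiently large $r$, the gain is smooth and periodic along the motion, whatever the defect. It renders the motion locally exponentially orbitally stable whenever (5) is stabilizable. □

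The proof is given in Appendix C.

The formula contains no small parameter and no bound on the motion. If all elements of $\Lambda$ have the same real part $\lambda$, then $V'=-2\lambda V$ exactly. For a $T$-periodic motion as in (a), every transverse Floquet multiplier then has modulus $e^{-\lambda T}$.

The construction also solves the equation on which the design in [1] rests.

**Corollary 1.** Consider a periodic motion with jets in $\mathcal J_r$, and let $\Gamma=\Gamma^{\mathsf T}\succ0$ and $0\le\kappa<2\lambda_-$. Put $R_\perp:=cR$, $\tilde K:=K+\Gamma^{-1}B_\perp^{\mathsf T}R_\perp$ and

$$Q(s):=c\,(2RSR-\kappa R)+\tilde K^{\mathsf T}\Gamma\tilde K-K^{\mathsf T}\Gamma K+p^{\mathsf T}p .$$

For every sufficiently large constant $c$, one has $Q(s)\succ0$ and

$$\Omega^{\mathsf T}\big[R_\perp'+A_\perp^{\mathsf T}R_\perp+R_\perp A_\perp+Q+\kappa R_\perp-R_\perp B_\perp\Gamma^{-1}B_\perp^{\mathsf T}R_\perp\big]\Omega=0.\qquad□$$

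After expanding $\tilde K$, the equation is $c$ times the identity in (9). For positivity, note that $2RSR-\kappa R\succeq(2\lambda_--\kappa)R$, and that every term of $Q$ except $p^{\mathsf T}p$ annihilates $x_s'$.

**Remark 2.** The order $r$ need not be fixed in advance. The proof of Proposition 1 uses the factors $C_k=B_k^{\mathsf T}H_r^\dagger$ only through $\sum_kB_kC_k=\Pi$. Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and put

$$d_r:=(r+1)\det(H_r+I-\Omega),\qquad d_{-1}:=0,\qquad \chi_r:=\vartheta(d_r)-\vartheta(d_{r-1}).$$

On the jets of defect zero, $d_r$ increases to infinity locally uniformly. Hence $\sum_r\chi_r=1$ is a locally finite sum there, and $\chi_r$ is supported in $\mathcal J_r$. Use $\Pi=\Omega$ and $C_k=B_k^{\mathsf T}\sum_{r\ge k}\chi_rH_r^\dagger$ in (7), and replace the sums over $\Lambda$ by integrals over a real interval $[\lambda_-,\lambda_+]$ of positive length. This gives one gain that satisfies (9) along every motion of defect zero. □

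## IV. Stabilization of a Family of Motions

A smooth motion can contain whole arcs on which the rank condition fails to every order. A Riccati design handles such an arc by preparing for it in advance. A local gain cannot see it coming, because a smooth motion is not determined by its present jet. We now show that, when only one direction is lost, this foresight is unnecessary.

Call a motion *singular* if its defect is positive at every $s\in\mathbb R$. At a jet of positive defect, define

$$a(j):=\max\{\,y^{\mathsf T}A_\perp y:\ y\in\mathcal T,\ \|y\|=1,\ y^{\mathsf T}B_k=0\text{ for all }k\,\}. \tag{11}$$

For defect one, $y$ is unique up to sign, and $a$ is the growth rate of the uncontrollable mode.

**Theorem 2.** Let $\mathcal K\subset\mathcal J$ be compact and $\lambda\ge0$. Suppose that every singular motion in $\mathcal M(\mathcal K)$ has defect exactly one at all times. Then the following are equivalent.

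(i) For each motion in $\mathcal M(\mathcal K)$ and each $w(0)\in\mathcal T(0)$, some input $v(\cdot)$ makes the solution of (5) satisfy $e^{\lambda s}w(s)\to0$ as $s\to\infty$.

(ii) Along each singular motion in $\mathcal M(\mathcal K)$, $\int_0^s(a+\lambda)\,d\tau\to-\infty$ as $s\to\infty$.

(iii) There are local functions $K$ and $R$ satisfying the hypotheses of Lemma 1 on $\mathcal K$ for some $\lambda_1>\lambda$.

In that case, one local gain stabilizes $\mathcal M(\mathcal K)$ uniformly with a rate greater than $\lambda$. In particular, every rate can be achieved if the family contains no singular motion. □

The proof is given in Appendix D.

In (i), the input may depend on the entire future of the motion, and no uniformity is required. In (iii), one gain uses finitely many present derivatives, with one Lyapunov function and one radius of attraction. No restriction is placed on the defect of a motion that satisfies a rank condition at even one instant.

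With one degree of underactuation, the hypothesis has a simple mechanical sufficient condition. Let $b\neq0$ be a row vector with $bB=0$, and let $\sigma:=bM(q)\dot q$ be the unactuated momentum.

**Proposition 2.** For (1) with $n_u=n_q-1$, the defect is at most one at every jet where $\sigma$, or one of its derivatives, is nonzero. □

The proof is given in Appendix E. For instance, Theorem 2 applies to every such system on every compact set where $|\sigma|+|\sigma'|>0$.

## V. On the Limits of Local Feedback Laws

When two directions can be lost, knowledge of the future may be indispensable.

**Proposition 3.** There are a system (2) and a compact set $\mathcal K$ of jets of defect at most two such that (i) holds for every $\lambda$, but no local gain makes (5) asymptotically stable for all motions in $\mathcal M(\mathcal K)$. □

To see this, take angles $\phi,\alpha$, a vector $z\in\mathbb R^2$, and

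$$\dot\phi=1,\qquad\dot\alpha=u_2,\qquad\dot z=z+\beta_1(\phi)\begin{bmatrix}\cos\alpha\\ \sin\alpha\end{bmatrix}u_1 .$$

Let $\beta_1,\beta_2\ge0$ be smooth periodic functions that are positive exactly on $(0,\pi)$ and $(\pi,2\pi)$, respectively, with $\int_\pi^{2\pi}\beta_2=\pi/4$. Consider the motions with $z=0$, $u_1=0$ and $u_2=\pm\beta_2(\phi)$, where the sign is chosen freely on each lap and $\alpha\in\frac\pi4\mathbb Z$ at $\phi=0$. Their jets form a compact set $\mathcal K$, and they are exactly the motions in $\mathcal M(\mathcal K)$. The defect is one where $\beta_1>0$ and two elsewhere.

In (5), the $z$-component is decoupled from the remaining component, which is directly actuated by $v_2$. On consecutive laps, $v_1$ acts in independent directions. Every deviation can therefore be removed in finite time, which gives (i).

Now fix a local gain and a deviation with $z\ne0$. When $\phi=\pi$, the two possible input directions for the next lap are orthogonal, and the choice between them has not yet affected the jet. Choose the one for which the component of $z$ normal to it has length at least $\|z\|/\sqrt2$. During the next lap this component is multiplied by $e^{2\pi}$, whatever the input. Repeating the choice gives a motion with an unbounded deviation.

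The second limitation explains why (8) prescribes a decay rate rather than individual multipliers.

**Proposition 4.** Let $N\ge2$, $r\ge N+2$ and $T>0$, and fix $N$ distinct positive numbers. Consider the smooth $T$-periodic single-input linear systems on $\mathbb R^N$ with $\operatorname{rank}H_r=N$ everywhere. No gain that is a continuous function of the present values of the coefficients and finitely many of their derivatives gives all these systems the chosen numbers as Floquet multipliers. □

The proof is given in Appendix F.

## VI. Example: The Cart-Pendulum System

Consider the model used in [1], with cart position $\xi$, pendulum angle $\theta$ measured from the upright position, and gravitational acceleration $g_0$:

$$2\ddot\xi+\ddot\theta\cos\theta-\dot\theta^2\sin\theta=u,\qquad\ddot\theta+\ddot\xi\cos\theta-g_0\sin\theta=0. \tag{12}$$

The linearization at the upright equilibrium is controllable. Hence $[L_0,\dots,L_3]$ is invertible whenever $x_s,u_s,u_s',u_s''$ are small. By Lemma 2, formula (8) with $r=3$ stabilizes all periodic motions that are small in this sense. By Remark 1, the order $r=2$ fails for each of them that retraces its path.

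Theorem 2 removes the restriction on size.

**Corollary 2.** For (12), every compact $\mathcal K\subset\mathcal J$ and every $\lambda>0$, there is a local gain that stabilizes $\mathcal M(\mathcal K)$ uniformly with rate $\lambda$. □

Thus one law serves all upright oscillations, hanging oscillations, rotations and non-periodic motions that obey the given bounds, including the lower bound on $\|x_s'\|$. The proof, in Appendix G, shows that no such family contains a singular motion.

## VII. Concluding Remarks and Future Work

Under a rank condition, the stabilizing gain can be written down as generically as the excessive transverse coordinates themselves. When the rank condition fails, a compact family whose singular motions have defect one still admits a common local gain, provided that each of its transverse linearizations is stabilizable.

The stability results are local, and we make no claim about the size of the gains or their sensitivity to errors in the derivatives. The gain in Theorem 2 is explicit apart from two constants and one scalar function, which are obtained non-constructively. It remains open to characterize the families of higher defect that admit a common local gain.

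## Appendix

### A. Proof of Lemma 2

Differentiating (2) along the motion gives $x_s''=Ax_s'+g(x_s)u_s'$. Together with $p'x_s'=-px_s''$, this yields

$$A_\perp\Omega-\Omega'=\Omega A+B_\perp u_s'p .$$

Consequently, $A_\perp\Omega L_k-(\Omega L_k)'=\Omega L_{k+1}+B_0u_s'pL_k$. By induction, $B_k-\Omega L_k$ is a combination of $B_0,\dots,B_{k-1}$ with smooth matrix coefficients. The first claim follows, and the second follows from $\ker\Omega=\operatorname{span}x_s'$. ∎

### B. Proof of Proposition 1

Write $\nabla:=d/ds-A_\perp$, so that $\nabla B_k=-B_{k+1}$.

*Invariance.* A smooth section $c$ of $\mathcal C$ can be written as $\sum_{k\le r}B_kc_k$ with $c_k=B_k^{\mathsf T}H_r^\dagger c$. Hence $\nabla c=\sum_k(B_kc_k'-B_{k+1}c_k)$ is again a section of $\mathcal C$.

If $\nabla w=B_\perp v$, it follows that $\nabla e=\nabla w-\nabla(\Pi w)\in\mathcal C$, that is, $(I-\Pi)e'=(I-\Pi)A_\perp e$. Differentiating $\Pi e=0$ gives $\Pi e'=-\Pi'e$. Adding the two equations proves (10). In particular, $\mathcal C$ is invariant for every input.

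*Exact solutions.* The columns of $E:=\nabla\Pi-\lambda\Pi$ lie in $\mathcal C$, so $H_rH_r^\dagger E=E$. By (7),

$$\begin{aligned}
\nabla X_\lambda-\lambda X_\lambda&=E+\sum_{k=1}^r\big[B_{k-1}(Z_k'-\lambda Z_k)-B_kZ_k\big]\\
&=E+\sum_{k=1}^r\big[B_{k-1}Z_{k-1}-B_kZ_k-B_{k-1}B_{k-1}^{\mathsf T}H_r^\dagger E\big]\\
&=E+B_0Z_0-H_rH_r^\dagger E=B_\perp U_\lambda .
\end{aligned}$$

Multiplying by $X_\lambda^*$, adding the conjugate transpose and summing over $\Lambda$, we obtain

$$W'=A_\perp W+WA_\perp^{\mathsf T}+B_\perp Y+Y^{\mathsf T}B_\perp^{\mathsf T}+2S. \tag{13}$$

*Rank of $W$.* Clearly $\operatorname{im}W\subseteq\mathcal C$. For a smooth vector function $\zeta$, define $z_{r+1}:=0$ and

$$z_k:=B_k^{\mathsf T}H_r^\dagger\nabla(\Pi\zeta)+z_{k+1}',\qquad \mathcal X[\zeta]:=\Pi\zeta+\sum_{k=1}^rB_{k-1}z_k .$$

This is a differential operator of order at most $r$, say $\mathcal X[\zeta]=\sum_{i=0}^rP_i(s)\zeta^{(i)}$. Taking $\zeta=e^{-\lambda s}\zeta_0$ with constant $\zeta_0$ and comparing with (7) shows that

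$$X_\lambda=\sum_{i=0}^r(-\lambda)^iP_i .$$

Suppose that $y\in\mathcal C(s_0)$ and $y^{\mathsf T}W(s_0)y=0$. Then the polynomial $\lambda\mapsto y^{\mathsf T}X_\lambda(s_0)$ has at least $r+1$ zeros, so $y^{\mathsf T}P_i(s_0)=0$ for every $i$. Thus $y^{\mathsf T}\mathcal X[\zeta](s_0)=0$ for every $\zeta$.

Now choose $\zeta$ with $\nabla\zeta=0$ and $\zeta(s_0)=y$. It stays in $\mathcal C$, so all $z_k$ vanish and $\mathcal X[\zeta]=\zeta$. Hence $y^{\mathsf T}y=0$. This proves that $\operatorname{im}W=\mathcal C$.

*Decay.* For a solution $w\in\mathcal C$, put $y:=W^\dagger w$. Then $w=Wy$ and $V=2y^{\mathsf T}w-y^{\mathsf T}Wy$. On differentiating, the terms containing $y'$ cancel, which leaves

$$V'=2y^{\mathsf T}w'-y^{\mathsf T}W'y. \tag{14}$$

Since $w'=A_\perp Wy+B_\perp Yy$, equation (13) gives $V'=-2y^{\mathsf T}Sy$. The inequalities in (9) follow from $\lambda_-W\preceq S\preceq\lambda_+W$. ∎

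### C. Proof of Theorem 1

On $\mathcal J_r$, Lemma 2 gives $\mathcal C=\mathcal T\supseteq\operatorname{im}B_{r+1}$, so Proposition 1 applies with $\Pi=\Omega$. Moreover,

$$H_r^\dagger=(H_r+I-\Omega)^{-1}\Omega,\qquad W^\dagger=(W+I-\Omega)^{-1}\Omega .$$

All operations are therefore rational, with nonvanishing denominators. The matrix $B_k$ involves at most $k$ derivatives of $u_s$, and $Z_k$ involves at most $2r-k$. This proves (a), and (b) follows from Lemma 1.

For (c), let $\Psi$ be a fundamental matrix of $A_\perp$. Then $\Psi^{-1}B_k=(-d/ds)^k(\Psi^{-1}B_\perp)$. By analyticity, a constant covector annihilates all these matrices at one point if and only if it annihilates $\Psi^{-1}B_\perp$ identically. The span of all the $B_k(s)$ thus has a constant dimension $d$.

The open sets $\{s:\operatorname{rank}H_r(s)=d\}$ increase with $r$ and cover a period. By compactness, Proposition 1 applies for all large $r$.

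The closed-loop monodromy of (5) leaves $\mathcal C(0)$ invariant. By (9), its eigenvalues there lie inside the unit circle. By (10), the induced map on $\mathcal T(0)/\mathcal C(0)$ is independent of the input, so its eigenvalues also lie inside the unit circle if (5) is stabilizable. Local exponential stability of the periodic system (4) follows. ∎

### D. Proof of Theorem 2

That (iii) implies (i) is immediate.

To see that (i) implies (ii), consider a singular motion. The span $\mathcal C$ of the $B_k$ has constant dimension $n-2$, so Proposition 1 applies on every compact interval for some $r$. The component $e$ of $w\in\mathcal T$ is a multiple of the vector $y$ in (11). Since $\Pi y=0$, we have $y^{\mathsf T}\Pi'y=0$, and (10) gives

$$\|e(s)\|=\|e(0)\|\exp\int_0^sa\,d\tau$$

for every input. Taking $e(0)\neq0$ yields (ii).

It remains to prove that (ii) implies (iii). Introduce the compact sets

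$$\hat{\mathcal K}:=\{(j,y):j\in\mathcal K,\ y\in\mathcal T(j),\ \|y\|=1\},\qquad\hat\Sigma:=\{(j,y)\in\hat{\mathcal K}:y^{\mathsf T}B_k(j)=0\ \ \forall k\}.$$

Let $\Sigma\subset\mathcal K$ be the projection of $\hat\Sigma$. The function $a$ is bounded and upper semicontinuous on $\Sigma$. A *singular arc* will mean a solution on a compact interval whose jets lie in $\Sigma$.

*Step 1: there is $\ell>0$ such that $\int_0^\ell(a+\lambda)\,d\tau<0$ on every singular arc of length $\ell$.*

We first claim that there is $T_1\ge1$ such that each singular arc on $[-T_1,T_1]$ has $\int_0^s(a+\lambda)\,d\tau<-1$ for some $s\in[1,T_1]$.

Otherwise there are singular arcs on $[-k,k]$, for all integers $k\geq1$, on which this integral is at least $-1$ for every $s\in[1,k]$. Each entry of their jets is uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges with all derivatives, locally uniformly, to a singular motion in $\mathcal M(\mathcal K)$. By upper semicontinuity and Fatou's lemma, the integral along the limit is at least $-1$ for all $s\ge1$. This contradicts (ii).

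On an arc of length $\ell>2T_1$, apply the claim repeatedly, starting at time $T_1$. This gives

$$\int_0^\ell(a+\lambda)\,d\tau\le2T_1\sup_\Sigma|a+\lambda|-\frac{\ell-2T_1}{T_1},$$

which is negative for large $\ell$.

*Step 2: there is a scalar local function $\varphi$ such that*

$$\varphi'(j)>y^{\mathsf T}A_\perp(j)y+\lambda\qquad\text{on }\hat\Sigma. \tag{15}$$

If $\hat\Sigma$ is empty, take $\varphi=0$. Otherwise, suppose that no such $\varphi$ exists. The functions $\varphi'-y^{\mathsf T}A_\perp y-\lambda$ then form an affine subspace of $C(\hat\Sigma)$ that misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, some probability measure on $\hat\Sigma$ gives each of them a nonpositive integral. Since $\varphi$ ranges over a linear space, the projection $\mu$ of this measure to $\Sigma$ satisfies

$$\int\varphi'\,d\mu=0\ \text{ for all local }\varphi,\qquad\int(a+\lambda)\,d\mu\ge0. \tag{16}$$

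We use the following stationary case of the superposition principle [18, Theorem 7.1].

> Let $\mu$ be a Borel probability measure on $\mathbb R^{\mathbb N}$, and let $c$ be a Borel vector field with $\mu$-integrable components. Suppose that $\int\sum_ic_i\,\partial_i\varphi\,d\mu=0$ for every smooth $\varphi$ that depends on finitely many coordinates and has bounded derivatives. Then, for each $\ell>0$, there is a probability measure on the continuous paths $[0,\ell]\to\mathbb R^{\mathbb N}$ whose time marginals equal $\mu$, and which is concentrated on coordinatewise absolutely continuous solutions of $j'=c(j)$.

Apply it with $c(j)=(f+gu_0,u_1,u_2,\dots)$ on $\Sigma$, representing any angles by their sines and cosines. Almost every path lies in $\Sigma$ at all rational times. Since $\Sigma$ is closed, it lies there at all times, and is therefore the jet of a singular arc. Fubini's theorem and Step 1 give $\ell\int(a+\lambda)\,d\mu<0$, contradicting (16).

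*Step 3: a local substitute for the controllability Gramian.*

For a symmetric local function $W$, write

$$\mathcal LW:=W'-A_\perp W-WA_\perp^{\mathsf T}-2\lambda W .$$

Let $W_0:=e^{2\varphi}\Omega$. Since $\Omega\Omega'\Omega=0$, on $\hat{\mathcal K}$ we have

$$y^{\mathsf T}(\mathcal LW_0)y=2e^{2\varphi}\big(\varphi'-y^{\mathsf T}A_\perp y-\lambda\big)=:m(j,y).$$

By (15), there is $\delta>0$ with $m>\delta$ on $\hat\Sigma$. The compact set $\{m\le\delta\}\subset\hat{\mathcal K}$ is therefore covered by the increasing open sets $\{y^{\mathsf T}H_ry>0\}$. Fix $r$ such that $y^{\mathsf T}H_ry$ has a positive lower bound on it.

For $0<h\le1$ with $8\lambda h\le1$, define

$$\Theta(\tau):=\sum_{k=0}^r\frac{(-\tau)^k}{k!}B_k,\qquad W_1:=\int_0^h(h-\tau)\,\Theta(\tau)\Theta(\tau)^{\mathsf T}d\tau .$$

The matrix $W_1$ is local and positive semidefinite, with image in $\mathcal T$. From (6),

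$$\Theta'-A_\perp\Theta=\partial_\tau\Theta-\frac{(-\tau)^r}{r!}B_{r+1}.$$

Put $\mathcal I:=\int_0^h\|\Theta(\tau)^{\mathsf T}y\|^2d\tau$ and $\beta:=\max_{\mathcal K}\|B_{r+1}\|$. Integration by parts and the Cauchy–Schwarz inequality give, on $\hat{\mathcal K}$,

$$y^{\mathsf T}\big(\mathcal LW_1+hB_\perp B_\perp^{\mathsf T}\big)y\ \ge\ \mathcal I-2\lambda h\,\mathcal I-2\beta h^{r+3/2}\mathcal I^{1/2}\ \ge\ \tfrac12\mathcal I-4\beta^2h^{2r+3}.$$

All norms on the polynomials of degree at most $r$ are equivalent. After rescaling $\tau$, this gives a constant $c_r>0$, independent of $h$, with

$$\mathcal I\ge c_r\sum_{k=0}^rh^{2k+1}\|B_k^{\mathsf T}y\|^2\ge c_rh^{2r+1}y^{\mathsf T}H_ry .$$

*Step 4: the gain.*

Set $W:=W_0+h^{-2r-2}W_1$ and $\gamma:=h^{-2r-1}$. Then $\operatorname{im}W=\mathcal T$, and on $\hat{\mathcal K}$,

$$y^{\mathsf T}\big(\mathcal LW+\gamma B_\perp B_\perp^{\mathsf T}\big)y\ \ge\ m+\frac{c_r}{2h}\,y^{\mathsf T}H_ry-4\beta^2h .$$

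For small $h$, the right-hand side is positive everywhere. The first term ensures this where $m>\delta$, and the second where $m\le\delta$.

Take $R:=W^\dagger$ and $K:=-\frac\gamma2B_\perp^{\mathsf T}R$. With $y=Rw$, formula (14) gives

$$V'+2\lambda V=-y^{\mathsf T}\big(\mathcal LW+\gamma B_\perp B_\perp^{\mathsf T}\big)y .$$

By compactness, the right-hand side is at most $-2\varepsilon V$ for some $\varepsilon>0$. This is (iii) with $\lambda_1=\lambda+\varepsilon$. The remaining statements follow from Lemma 1, and from the fact that (ii) is vacuous when there is no singular motion. ∎

### E. Proof of Proposition 2

By Lemma 2, the defect at $s_0$ is the dimension of the space of vectors orthogonal to $x_s'(s_0)$ and to all $L_k(s_0)$. Extend such a vector to a solution of $\eta'=-A^{\mathsf T}\eta$. Then

$$(\eta^{\mathsf T}L_k)'=-\eta^{\mathsf T}L_{k+1},\qquad(\eta^{\mathsf T}x_s')'=\eta^{\mathsf T}L_0u_s' .$$

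Hence $\eta^{\mathsf T}L_0$ and $\eta^{\mathsf T}x_s'$ have zero Taylor series at $s_0$. We work with these formal series from now on.

Write the linearization of (1) as $M\delta q''+D_1\delta q'+D_0\delta q=B\delta u$, and put $\eta=(\eta_1,M\nu)$. The adjoint equation becomes

$$\eta_1=D_1^{\mathsf T}\nu-(M\nu)',\qquad(M\nu)''-(D_1^{\mathsf T}\nu)'+D_0^{\mathsf T}\nu=0. \tag{17}$$

The condition $\eta^{\mathsf T}L_0=\nu^{\mathsf T}B=0$ means that $\nu=\psi b^{\mathsf T}$ for a scalar series $\psi$. Thus $\eta(s_0)$ depends linearly on $(\psi,\psi')(s_0)$. The condition $\eta^{\mathsf T}x_s'=0$ takes the form $\sigma\psi'=c\,\psi$, where the series $c$ does not depend on $\psi$.

If the defect were at least two, this equation would hold for two series $\psi_1,\psi_2$ whose Wronskian is nonzero at $s_0$. Eliminating $c$ gives $\sigma(\psi_1\psi_2'-\psi_2\psi_1')=0$, so the Taylor series of $\sigma$ would vanish. ∎

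### F. Proof of Proposition 4

Suppose that such a gain exists. Fix a constant controllable pair $(A_0,b_0)$, and let $O_\alpha$ be the rotation through $\alpha$ in a coordinate plane. Consider the loop of pairs $(O_\alpha A_0O_\alpha^{\mathsf T},O_\alpha b_0)$. Extend it to a smooth family of constant pairs on a disc, controllable near the boundary.

Let $\chi\ge0$ be a smooth function on the disc that vanishes on the boundary and is positive wherever the pair is uncontrollable. Add $\chi\,\pi(s)$ to the input vector, where $\pi$ is a $T$-periodic, vector-valued trigonometric polynomial of degree at most $r$.

Where $\chi>0$, the map from the coefficients of $\pi$ to $[B_0,\dots,B_r](s)$ is an affine surjection. The $N\times(r+1)$ matrices of rank less than $N$ form finitely many submanifolds of codimension at least $r+2-N\ge4$. The disc and the phase together have dimension three. By parametric transversality, some $\pi$ therefore makes the rank condition hold on the whole disc at all phases.

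The closed-loop monodromy depends continuously on the point of the disc and has fixed, distinct real eigenvalues. Since the disc is simply connected, unit eigenvectors can be chosen continuously. They define a map from the disc to $GL_N(\mathbb R)$.

On the boundary, the system and hence the gain are constant in time. The closed-loop eigenvalues are real, since a nonreal conjugate pair could only give nonreal or repeated multipliers. They are thus determined by the multipliers. Single-input pole placement is unique, so the boundary loop of eigenvector matrices is $\alpha\mapsto O_\alpha X_0$ for a fixed invertible $X_0$. This loop is not contractible in $GL_N(\mathbb R)$, a contradiction. ∎

### G. Proof of Corollary 2

For (12), the second equation of (17) with $\nu=(0,\psi)$ reads

$$\psi''=(g_0\cos\theta+\xi''\sin\theta)\,\psi,\qquad(\psi\cos\theta)''=0. \tag{18}$$

*The defect is at most one.* Otherwise (18) has two formal solutions with a nonzero constant Wronskian. The Wronskian of their products with $\cos\theta$ is also constant. Hence $\cos^2\theta$, and therefore $\theta$, is a constant series. Then (12) gives $\cos\theta\ne0$ and $g_0\cos\theta+\xi''\sin\theta=g_0/\cos\theta$. Now (18) forces $\psi=0$, a contradiction.

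*There is no singular motion in $\mathcal M(\mathcal K)$.* Suppose that there is one. The span of $x_s'$ and the $L_k$ has constant dimension and is invariant under $d/ds-A$. Its orthogonal complement is therefore spanned by a solution of the adjoint equation. Thus (18) has a nontrivial solution on $\mathbb R$.

The function $\omega:=\psi\cos\theta$ is affine. It is not identically zero, because the zeros of $\psi$ are isolated and $\cos\theta\equiv0$ contradicts (12). For large $s$, therefore, $\cos\theta\neq0$. Substituting $\psi=\omega/\cos\theta$ in (18), and eliminating $\xi''$ by (12), gives

$$\Big(\theta''+\frac{\omega'}{\omega}\theta'\Big)\sin2\theta+(1+\sin^2\theta)\,\theta'^2=g_0\cos\theta .$$

Here $\omega'/\omega\to0$ as $s\to\infty$. By compactness, a sequence of forward shifts of the motion converges to a motion that satisfies

$$\theta''\sin2\theta+(1+\sin^2\theta)\,\theta'^2=g_0\cos\theta. \tag{19}$$

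Its angle stays in one of the intervals $[-\frac\pi2,\frac\pi2]$ and $[\frac\pi2,\frac{3\pi}2]$. Let $\theta_+$ and $\theta_-$ be the supremum and infimum of that angle.

A further limit of shifts attains the maximum $\theta_+$, with $\theta'=0$ and $\theta''\le0$. If $\cos\theta_+\neq0$, then (19) gives $2\theta''\sin\theta_+=g_0$. If $\cos\theta_+=0$, then (12) gives $\theta''=g_0\sin\theta_+$. In both cases $\sin\theta_+<0$. In the same way, $\sin\theta_->0$.

In the first interval this means $\theta_+<0<\theta_-$, which is impossible. In the second it means $\theta_-<\pi<\theta_+$. The motion then passes through $\theta=\pi$, where (19) gives $\theta'^2=-g_0$. This is also impossible, and Theorem 2 completes the proof. ∎
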